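# Learning Privately from Heterogeneous Users via Causal Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level differential privacy protects all the records of a contributor, such as a hospital. For convex Lipschitz learning with $n$ users and $m$ records each, the optimal excess risk is $\tilde\Theta\big(1/\sqrt{nm}+\sqrt d/(\varepsilon n\sqrt m)\big)$. This rate is known only for users whose distributions are identical or nearly so. We show that it is attained when users have substantially different, overlapping feature distributions, provided the model is causal: one parameter is optimal at every feature value. This improves the best known privacy term for such users by a factor of $\sqrt m$. The algorithm runs in polynomial time and needs neither smoothness nor strong convexity. It requires $\tilde O(\sqrt d/\varepsilon)$ users, and we prove that this threshold is tight. Below it, the error falls at most logarithmically in $m$ until $m$ is exponential in $\sqrt d/(\varepsilon n)$.

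## 1 Introduction

Predictive models in medicine and finance are often trained on records pooled from many institutions. A hospital that contributes to such a model may need protection for its entire dataset, including the makeup of its patient population. User-level differential privacy gives this protection. For convex Lipschitz losses in dimension $d$, its optimal excess risk is

$$\tilde\Theta\left(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\right) \tag{1}$$

(Levy et al., 2021; Bassily & Sun, 2023; Ghazi et al., 2023; Asi & Liu, 2024). The cost of privacy thus vanishes as each user collects more data.

These results assume that users sample from one distribution, or from distributions at polynomially small total variation distance. Their gradients then agree to within about $1/\sqrt m$, and little noise is needed to hide any one of them. Hospitals that serve different populations have gradients that differ by a constant, however large $m$ is. The best general guarantee we know for them treats each user as one record, and its privacy term is $\sqrt d/(\varepsilon n)$. Whether rate (1) extends to such users has remained open.

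**Our Approach.** We build on an idea of Tople, Sharma and Nori (2020): a causal predictor is optimal under every feature distribution, so teachers trained on different populations should agree. They use it to compare the record-level privacy of causal and associational models. We turn it into a quantitative property. For a causal model, small random groups of users have the same excess risk function up to a factor $1\pm o(1)$, uniformly over parameters and in any dimension. From this we prove that **for causal models with bounded overlap, heterogeneous users attain the optimal rate (1) once there are about $\sqrt d/\varepsilon$ of them, and this many are necessary.**

Let $\kappa$ bound the ratio of each user's feature density to the pooled density. Our contributions are:

- A private algorithm with excess risk $\tilde O\big(1/\sqrt{nm}+\sqrt{\kappa d}/(\varepsilon n\sqrt m)\big)$ for $n\ge\tilde\Omega(\kappa\sqrt d/\varepsilon)$. For bounded $\kappa$, this is optimal up to logarithms.
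- A lower bound showing that the threshold $\kappa\sqrt d/\varepsilon$ is tight up to logarithms. Identical users have no such threshold.
- A lower bound showing that, without the causal assumption, the error can stay at $\Omega(1/(\varepsilon n))$ for every $m$.

## 2 Agreement Property of Causal Models

### 2.1 Background: Causal Models and Heterogeneous Users

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most 1. For every record $z=(x,y)$, the loss $f(\theta;z)$ is convex and 1-Lipschitz on $\Theta$. For diameter $D_0$ and Lipschitz constant $G$, multiply all risks by $GD_0$. By subtracting $f(\theta_0;z)$ for a fixed $\theta_0$, we may assume $|f|\le1$.

User $i\in[n]$ holds $m$ records with $x\sim P_i$ and $y\sim Q(\cdot\mid x)$. All records are independent. The mechanism $Q$ is shared, the distributions $P_i$ differ, and none of them is known. Write $\bar P=\frac1n\sum_iP_i$.

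**Definition 1 (Causal model).** The regret of $\theta$ at $x$ is

$$\Delta(\theta,x)=\mathbb E[f(\theta;x,Y)\mid x]-\min_{\theta'\in\Theta}\mathbb E[f(\theta';x,Y)\mid x]\in[0,1].$$

Let $R_P(\theta)=\mathbb E_{x\sim P}\Delta(\theta,x)$ and $R=R_{\bar P}$. The model is *$\gamma$-causal* if $\min_\Theta R\le\gamma$, and *causal* if $\min_\Theta R=0$.

The function $R_P$ differs from the risk under $P$ by a constant. It is convex, 1-Lipschitz and nonnegative, so it bounds the excess risk from above. For a causal model, $R$ equals the pooled excess risk.

This is the setting of Tople et al., where $x$ lists the parents of $y$ and the model class contains the pointwise optimal predictor. Well-specified logistic and quantile regression are examples. We use no other property of a causal graph. Every problem with identical users is also included: take $x$ constant and let $y$ be the whole record.

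**Definition 2 (Overlap).** For $\kappa\ge1$ and $\nu\ge0$, the users have *$(\kappa,\nu)$-overlap* if $P_i(E)\le\kappa\bar P(E)+\nu$ for all users $i$ and events $E$.

Overlap permits constant total variation distances. It also permits a user to miss large parts of the feature space, so a single user's data need not identify a good parameter.

### 2.2 Agreement across Random Groups

Throughout, let

$$L=\lceil\log_2(2nm)\rceil,\qquad \zeta=\frac1{4L},\qquad g=\lceil240\kappa L^3\rceil .$$

For a group $B$ of users, let $R_B=\frac1{|B|}\sum_{i\in B}R_{P_i}$.

**Theorem 1.** *Assume $(\kappa,\nu)$-overlap. Permute the users uniformly at random and cut them into disjoint groups of size $g$, discarding any remainder. With probability at least $1-2^{-L}$, every group $B$ satisfies*

$$|R_B(\theta)-R(\theta)|\le\zeta R(\theta)+2^{-L}+2\nu\qquad\text{for all }\theta\in\Theta. \tag{2}$$

*Proof Sketch.* At each $x$, a random group's density is within a factor $1\pm\zeta$ of the pooled density, except with exponentially small probability. Every user integrates the same nonnegative function $\Delta(\theta,\cdot)$. A multiplicative bound on densities therefore gives a multiplicative bound on all regrets at once. The full proof is in Suppl. Section A.

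For a causal model, $R$ is small at good parameters, so (2) says that groups agree on their quality very precisely. For an associational model, $R$ can be large everywhere, and (2) says little.

## 3 Main Result: User-Level Privacy with Causality

### 3.1 Differential Privacy Guarantees

**Definition 3 (User-level privacy).** An algorithm $\mathcal M$ is *user-level $(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ only in one user's records.

Teachers that agree in risk can have distant parameters. The noise needed to hide one of them may then ruin their consensus. However, a small ball around the noisy consensus still contains a good parameter, and fresh teachers can search there. We repeat this step $L$ times, halving the radius each time.

The common optimum may lie outside these balls. A constant-factor disagreement between teachers could then compound over the phases into a power of $m$. Theorem 1 keeps the total factor below 2.

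Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$, and assume $n\ge gL$. Set

$$\Lambda=\ln\frac{1.25}\delta,\qquad k=\Big\lfloor\frac n{gL}\Big\rfloor,\qquad N=mg,\qquad \rho=\frac{\sqrt{2\Lambda}\,(\sqrt d+2\sqrt L)}{\varepsilon k},$$

$$\alpha=32\sqrt{\frac L{kN}}+300\rho\sqrt{\frac LN}+\frac\gamma L+2\nu,\qquad A=10L\alpha .$$

Let $\hat F_B$ be the average loss over the $N$ records of group $B$.

**Algorithm 1.**

1. Form random groups as in Theorem 1. Assign disjoint collections $\mathcal B_1,\dots,\mathcal B_L$ of $k$ groups each to the phases. Fix any $c_0\in\Theta$.
2. For $t=1,\dots,L$, set
$$r=2^{1-t},\qquad\lambda=\frac\alpha{r^2},\qquad\eta=r^2\min\Big\{\frac1{32A},\frac{\alpha N}2\Big\},\qquad s=4\sqrt{A/\eta}.$$
Let $H(v)=\|v\|^2/(2\eta)$ if $\|v\|\le\eta s$, and $H(v)=s\|v\|-\eta s^2/2$ otherwise. Define
$$\ell_B(c)=\min_{\theta\in\Theta}\big\{\hat F_B(\theta)+H(\theta-c)\big\},$$
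and compute
$$\hat c_t=\arg\min_{c\in\mathbb R^d}\ \frac1k\sum_{B\in\mathcal B_t}\ell_B(c)+\frac\lambda2\|c-c_{t-1}\|^2. \tag{3}$$
Set $c_t=\hat c_t+\mathcal N(0,\sigma^2I)$, where $\sigma=2s\sqrt{2\Lambda}/(\lambda k\varepsilon)$.
3. Output the projection $\hat\theta$ of $c_L$ onto $\Theta$.

We use the following standard fact. If two $\mu$-strongly convex functions on a convex set differ by a $b$-Lipschitz function, their minimizers $a,a'$ satisfy

$$\|a-a'\|\le b/\mu. \tag{4}$$

Indeed, adding the two strong convexity inequalities gives $\mu\|a-a'\|^2\le b\|a-a'\|$.

**Theorem 2.** *Algorithm 1 is user-level $(\varepsilon,\delta)$-DP, with no distributional assumption.*

*Proof.* Fix the groups. The function $H$ is convex and $s$-Lipschitz, so every $\ell_B$ is too. Changing one user changes at most one $\ell_B$, in one phase $t$. Given $c_{t-1}$, (4) shows that $\hat c_t$ moves by at most $2s/(\lambda k)$.

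Gaussian noise with standard deviation $\sqrt{2\Lambda}/\varepsilon$ times the Euclidean sensitivity gives $(\varepsilon,\delta)$-DP (Dwork & Roth, 2014, Theorem A.1). Earlier phases do not involve this user, and later phases involve the user only through $c_t$. ∎

Each phase is one convex program in $d(k+1)$ variables. Given subgradients of $f$ and projections onto $\Theta$, standard methods find $\hat c_t$ to within $s/(\lambda k)$ in polynomial time. Doing so doubles the sensitivity and affects only constants, so we analyze exact minimizers.

### 3.2 Accuracy Guarantees

Let $q=(1+\zeta)/(1-\zeta)$. The next lemma describes one phase. Its proof is in Suppl. Section B.

**Lemma 1.** *Assume $\rho\le1/(4000L)$. Condition on groups that satisfy (2) and on all phases before $t$. Suppose $u\in\Theta$ satisfies $\|u-c_{t-1}\|\le2^{1-t}$ and $q(R(u)+4\alpha)\le A$. Then there is $u'\in\Theta$ with $R(u')\le q(R(u)+4\alpha)$ such that*

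$$\Pr\big[\|u'-c_t\|>2^{-t}\big]\le2ke^{-10L}+3e^{-2L}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose the model is $\gamma$-causal, the users have $(\kappa,\nu)$-overlap, and $n\ge C\kappa L^5\sqrt{(d+L)\Lambda}/\varepsilon$. Then Algorithm 1 satisfies*

$$\mathbb E\,R(\hat\theta)\le C\left(\frac{L^2}{\sqrt{nm}}+\frac{L^4\sqrt{\kappa(d+L)\Lambda}}{\varepsilon n\sqrt m}\right)+11\gamma+22L\nu .$$

*Proof.* For large $C$ we have $k\ge n/(2gL)$. Therefore

$$\rho\le\frac{7gL\sqrt{(d+L)\Lambda}}{\varepsilon n}\le\frac1{4000L}.$$

Let $u_0$ minimize $R$, so that $R(u_0)\le\gamma\le L\alpha$ and $\|u_0-c_0\|\le1$. Since $q^L\le e^{2/3}<2$, we have $q^t(\gamma+4t\alpha)\le A$ for all $t\le L$. We can therefore apply Lemma 1 repeatedly to obtain $u_t\in\Theta$ with

$$R(u_t)\le q^t(\gamma+4t\alpha),\qquad\|u_t-c_t\|\le2^{-t}.$$

The total failure probability, including that of Theorem 1, is at most

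$$2^{-L}+2ne^{-10L}+3Le^{-2L}\le3\cdot2^{-L}.$$

Projection does not increase the distance to $u_L$, and $R$ is 1-Lipschitz and at most 1. Also $\alpha\ge32/\sqrt{nm}\ge32\cdot2^{-L}$. Hence

$$\mathbb E\,R(\hat\theta)\le A+4\cdot2^{-L}\le11L\alpha.$$

To finish, substitute $kN\ge nm/(2L)$, $g\le241\kappa L^3$ and the first bound on $\rho$ into the definition of $\alpha$. ∎

Identical users are a special case with $\gamma=\nu=0$. Theorem 3 therefore matches the known lower bound in (1), up to logarithms, whenever $\kappa$ is bounded or polylogarithmic.

### 3.3 Robustness to New Distributions and Membership Attacks

**Corollary 1.** *If a test distribution satisfies $P^*(E)\le\kappa^*\bar P(E)+\nu^*$ for all events $E$, then the excess risk of $\hat\theta$ under $P^*$ is at most $\kappa^*R(\hat\theta)+\nu^*$. An adversary who tests whether a given user's dataset was used, or replaced by another, has advantage at most $e^\varepsilon-1+\delta$.*

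*Proof.* Apply the assumption to the events $\{x:\Delta(\hat\theta,x)>a\}$ and integrate over $a\in[0,1]$. The second claim is Definition 3 applied to the adversary's acceptance region. ∎

## 4 Lower Bounds

### 4.1 Results for Few Users

Identical users attain (1) as soon as $n\ge\tilde\Omega(1/\varepsilon)$ (Asi & Liu, 2024). Heterogeneous users do not.

**Theorem 4.** *Let $2\le\kappa\le n$, $0<\varepsilon\le1$, $\delta\le1/(101nL)$ and $n\le\kappa\sqrt d/(303\varepsilon L)$. For every user-level $(\varepsilon,\delta)$-DP algorithm, there is a causal model with $(\kappa,0)$-overlap on which*

$$\mathbb E\,R(\hat\theta)\ge\frac1{32\,(101\,\varepsilon nL+\kappa)}.$$

*The model is noiseless linear regression on a Euclidean ball, with absolute loss.*

*Proof Sketch.* An accurate learner recovers the coefficients of common features. It cannot recover those of features it never sees. Only $L$ doublings of frequency separate these two cases, so its output reveals something about each feature's frequency. If users differ by random factors of two in these frequencies, the output can be traced to a user. The full proof is in Suppl. Section C.

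The bound depends on $m$ only through $L$. For example, take $\kappa=2$, $\varepsilon=1/2$, $\delta=1/d$ and $m=d^{10}$. With $d^{0.51}$ users, Theorem 3 gives error $\tilde O(d^{-5})$. With $d^{0.49}$ users, every algorithm has worst-case error $\tilde\Omega(d^{-0.49})$.

### 4.2 Results for Associational Models

**Theorem 5.** *Let $0<\varepsilon\le1$, $\delta\le\varepsilon/32$ and $n\ge\lceil1/\varepsilon\rceil$. For every $m$ and every user-level $(\varepsilon,\delta)$-DP algorithm, there is a one-dimensional problem with a shared mechanism and $(2,0)$-overlap on which*

$$\mathbb E\,R(\hat\theta)-\min_\Theta R\ge\frac1{68\,\varepsilon n}.$$

*Proof.* Let $x\in\{\pm1\}$, $y=x/2$, $\Theta=[-\frac12,\frac12]$ and $f(\theta;x,y)=|\theta-y|$. This model ignores the cause of $y$.

Put $n_0=\lceil1/\varepsilon\rceil$. In instance $\pm$, the first $n_0$ users have $P_i(1)=\frac12\pm\frac14$, and the rest have $P_i(1)=\frac12$. Both instances have $(2,0)$-overlap. The pooled risk is $\frac12\mp\theta n_0/(2n)$, so an output of the wrong sign has excess risk at least $n_0/(4n)$.

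Let $a_+=\Pr_+[\hat\theta\le0]$ and $a_-=\Pr_-[\hat\theta>0]$. Since $n_0\varepsilon\le2$, group privacy gives

$$1-a_+\le e^2a_-+n_0e^2\delta\le e^2a_-+\tfrac12.$$

Thus $\max\{a_+,a_-\}\ge1/17$, which proves the bound. ∎

## 5 Related Work

**User-level privacy.** Levy et al. (2021) prove the lower bound in (1) and give algorithms that tolerate polynomially small total variation distance between users. Bassily and Sun (2023), Ghazi et al. (2023) and Asi and Liu (2024) improve the upper bounds for identical users, and Lowy (2026) treats heavy-tailed gradients. Cummings et al. (2022) study heterogeneous users in scalar mean estimation, where the spread of the users' means enters the error. Sopa et al. (2026) study longitudinal linear regression. We know of no earlier result attaining (1) for general convex losses under constant heterogeneity.

**Causal learning and privacy.** The link from invariance to teacher agreement is due to Tople et al. (2020), who apply it to the voting scheme of Papernot et al. (2017). They do not study user-level privacy or optimal rates, and our proofs do not use their theorems. Hartmann et al. (2023) study causal learning as a defense against distribution inference. Asi et al. (2022) show that a minimizer shared by all records does not by itself improve private convex optimization.

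**Techniques.** Shrinking phases come from Feldman et al. (2020). Random grouping was used for Byzantine robustness by Karimireddy et al. (2022). Moreau envelopes of local losses appear in Dinh et al. (2020), and Huber penalties for user-level means in Zhao et al. (2024). Lemma 2 below is the stability argument of Bousquet and Elisseeff (2002), applied to proximal steps as in Wang et al. (2017). Theorem 4 uses the prior and scores of Tardos (2008) and the tracing method of Bun et al. (2014) and Dwork et al. (2015). The new steps are the multiplicative agreement property, its use across phases, and tracing across scales of feature frequency.

## 6 Conclusion and Future Work

For causal models with bounded overlap, heterogeneity leaves the optimal user-level rate unchanged, but raises the number of users needed to about $\sqrt d/\varepsilon$. Two questions remain. We do not know whether the factor $\sqrt\kappa$ in the rate is needed when $\kappa$ is large. We also do not determine the exact error below the threshold.

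## References

- Asi, H., Chadha, K., Cheng, G., and Duchi, J. Private optimization in the interpolation regime: faster rates and hardness results. *ICML*, 2022.
- Asi, H. and Liu, D. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. *AISTATS*, 2024.
- Bassily, R. and Sun, Z. User-level private stochastic convex optimization with optimal rates. *ICML*, 2023.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Cummings, R., Feldman, V., McMillan, A., and Talwar, K. Mean estimation with user-level privacy under data heterogeneity. *NeurIPS*, 2022.
- Dinh, C. T., Tran, N. H., and Nguyen, T. D. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
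- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
- Ghazi, B., et al. On user-level private convex optimization. *ICML*, 2023.
- Hartmann, V., et al. Distribution inference risks: identifying and mitigating sources of leakage. *SaTML*, 2023.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- Levy, D., et al. Learning with user-level privacy. *NeurIPS*, 2021.
- Lowy, A. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
- Papernot, N., et al. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.
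- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Sopa, G., Avella Medina, M., and Rush, C. Differentially private inference for longitudinal linear regression. arXiv:2601.10626, 2026.
- Tardos, G. Optimal probabilistic fingerprint codes. *JACM*, 2008.
- Tople, S., Sharma, A., and Nori, A. Alleviating privacy attacks via causal learning. *ICML*, 2020.
- Wang, J., Wang, W., and Srebro, N. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
- Zhao, P., et al. A Huber loss minimization approach to mean estimation under user-level differential privacy. *NeurIPS*, 2024.

# Supplementary Material

## A Agreement across Random Groups

*Proof of Theorem 1.* Let $p_i=dP_i/d\bar P$, so that $\frac1n\sum_ip_i=1$ almost everywhere. Define $\tilde p_i=\min\{p_i,\kappa\}$ and $\mu=\frac1n\sum_i\tilde p_i\le1$. Applying overlap to the event $\{p_i>\kappa\}$, and then averaging over $i$, gives

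$$\int(p_i-\tilde p_i)\,d\bar P\le\nu,\qquad\int(1-\mu)\,d\bar P\le\nu .$$

Write $p_B$ and $\tilde p_B$ for the averages over $i\in B$, and set

$$b_B=\kappa\,\bar P\{x:|\tilde p_B(x)-\mu(x)|>\zeta\}.$$

Pointwise, $|p_B-1|\le|\tilde p_B-\mu|+(p_B-\tilde p_B)+(1-\mu)$ and $|\tilde p_B-\mu|\le\kappa$. Multiply by $\Delta(\theta,x)\in[0,1]$ and integrate. For all $\theta$,

$$|R_B(\theta)-R(\theta)|\le\zeta R(\theta)+b_B+2\nu .$$

It remains to bound $b_B$. Fix $x$. For a uniformly random user $i$, the value $\tilde p_i(x)$ lies in $[0,\kappa]$, has mean $\mu(x)$, and has variance at most $\kappa$. Bernstein's inequality also holds for sampling without replacement, because the moment generating function is no larger than with replacement (Hoeffding, 1963, Theorem 4). Hence

$$\Pr\big[|\tilde p_B(x)-\mu(x)|>\zeta\big]\le2e^{-g\zeta^2/(3\kappa)}\le2e^{-5L}.$$

By Fubini's theorem, $\mathbb E\sum_Bb_B\le(n/g)\,2\kappa e^{-5L}\le ne^{-5L}$. By Markov's inequality, some $b_B$ exceeds $2^{-L}$ with probability at most $n2^Le^{-5L}\le2^{-L}$. ∎

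## B Accuracy of a Single Phase

We use the following inequality (Pinelis, 1994, Theorem 3.5, applied to the Doob martingale). Let $X\in\mathbb R^d$ be a function of $J$ independent variables. If replacing any one variable moves $X$ by at most $b$ in Euclidean norm, then

$$\Pr[\|X-\mathbb EX\|\ge\tau]\le2\exp\big(-\tau^2/(2Jb^2)\big). \tag{5}$$

Fix a group $B$. Its population risk is $\mathbb E\hat F_B=R_B+K_B$ for a constant $K_B$. Let

$$M_B(c)=\min_{\theta\in\Theta}\Big\{\hat F_B(\theta)+\frac{\|\theta-c\|^2}{2\eta}\Big\},$$

with minimizer $\theta_B(c)$. Define $\Phi_B(c)=\mathbb EM_B(c)-K_B$ and $u_B(c)=\mathbb E\theta_B(c)\in\Theta$.

The Moreau envelope $M_B$ is convex and differentiable, with gradient $v_B(c)=(c-\theta_B(c))/\eta$. This gradient is locally bounded uniformly in the data, so

$$\nabla\Phi_B(c)=\mathbb Ev_B(c)=(c-u_B(c))/\eta.$$

**Lemma 2.** *Fix $c\in\mathbb R^d$. Replacing one record moves $v_B(c)$ by at most $2/N$. Moreover, for all $u\in\Theta$,*

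$$R_B(u_B(c))+\frac{\|u_B(c)-c\|^2}{2\eta}-\frac{2\eta}N\ \le\ \Phi_B(c)\ \le\ R_B(u)+\frac{\|u-c\|^2}{2\eta}. \tag{6}$$

*Proof.* By (4), replacing one record moves $\theta_B=\theta_B(c)$ by at most $2\eta/N$. This proves the first claim. The upper bound in (6) follows by taking $\theta=u$ in the definition of $M_B$.

For the lower bound, let $z_j'$ be an independent copy of record $z_j$. Let $\theta_B^{(j)}$ be the minimizer when $z_j'$ replaces $z_j$. Exchanging these two records gives

$$\mathbb Ef(\theta_B;z_j')=\mathbb Ef(\theta_B^{(j)};z_j)\le\mathbb Ef(\theta_B;z_j)+2\eta/N .$$

Averaging over $j$ yields $\mathbb ER_B(\theta_B)+K_B\le\mathbb E\hat F_B(\theta_B)+2\eta/N$. Add $\mathbb E\|\theta_B-c\|^2/(2\eta)$ to both sides and apply Jensen's inequality. ∎

*Proof of Lemma 1.* The choice of parameters gives $2\eta/N\le\alpha$ and $2^{-L}+2\nu\le\alpha$. By (2), every group satisfies

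$$(1-\zeta)R-\alpha\le R_B\le(1+\zeta)R+\alpha. \tag{7}$$

Let $c^\circ$ minimize $\frac1k\sum_{B\in\mathcal B_t}\Phi_B(c)+\frac\lambda2\|c-c_{t-1}\|^2$. Under our conditioning, $c^\circ$ is fixed and the records of phase $t$ are independent. The argument has four parts.

**I. A GOOD PARAMETER LIES NEAR $c^\circ$.** Compare the objective at $c^\circ$ with its value at $u$. By (6), (7) and $\lambda r^2=\alpha$,

$$\frac1k\sum_B\Phi_B(c^\circ)\le\frac1k\sum_BR_B(u)+\frac\alpha2\le(1+\zeta)R(u)+\frac{3\alpha}2 .$$

Choose a group $B_0$ for which $\Phi_{B_0}(c^\circ)$ is at most this average. Set

$$u'=u_{B_0}(c^\circ),\qquad V=R(u')+\frac{\|u'-c^\circ\|^2}{2\eta}.$$

The lower bounds in (6) and (7) give

$$(1-\zeta)V\le\Phi_{B_0}(c^\circ)+2\alpha\le(1+\zeta)R(u)+\frac{7\alpha}2 .$$

Thus $R(u')\le V\le q(R(u)+4\alpha)\le A$. Since $\eta\le r^2/(32A)$,

$$\|u'-c^\circ\|\le\sqrt{2\eta A}\le r/4. \tag{8}$$

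**II. EVERY TEACHER STAYS IN THE QUADRATIC REGION.** Fix $B\in\mathcal B_t$. Use both sides of (6), with comparison point $u'$, together with $R_B\ge0$ and (7):

$$\frac{\|u_B(c^\circ)-c^\circ\|^2}{2\eta}\le\Phi_B(c^\circ)+\alpha\le(1+\zeta)V+2\alpha\le2A .$$

Hence $\|\mathbb Ev_B(c^\circ)\|\le2\sqrt{A/\eta}=s/2$.

Since $\eta\le\alpha N/2$, we have $(s/2)^2\ge80L/N$. Apply (5) with $J=N$, $b=2/N$ and $\tau=s/2$, and take a union bound. With probability at least $1-2ke^{-10L}$, every $B\in\mathcal B_t$ has $\|v_B(c^\circ)\|\le s$.

On this event, write $v=v_B(c^\circ)$ and $\theta_B=\theta_B(c^\circ)$. Then $\nabla H(\theta_B-c^\circ)=-v$. For all $\theta\in\Theta$ and $c\in\mathbb R^d$, optimality of $\theta_B$ and convexity of $H$ give

$$\hat F_B(\theta)\ge\hat F_B(\theta_B)+\langle v,\theta-\theta_B\rangle,$$

$$H(\theta-c)\ge H(\theta_B-c^\circ)-\langle v,\theta-c-\theta_B+c^\circ\rangle .$$

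Adding these and minimizing over $\theta$ yields $\ell_B(c)\ge\ell_B(c^\circ)+\langle v,c-c^\circ\rangle$. So $v_B(c^\circ)$ is a subgradient of $\ell_B$ at $c^\circ$.

**III. THE CONSENSUS LIES NEAR $c^\circ$.** Let $\bar v=\frac1k\sum_Bv_B(c^\circ)$. Optimality of $c^\circ$ gives $\mathbb E\bar v+\lambda(c^\circ-c_{t-1})=0$. On the event of Part II, the objective in (3) therefore has the subgradient $\bar v-\mathbb E\bar v$ at $c^\circ$.

Apply (5) with $J=kN$ and $b=2/(kN)$. Except with probability $2e^{-2L}$, we have $\|\bar v-\mathbb E\bar v\|\le4\sqrt{L/(kN)}\le\alpha/8$. Strong convexity then gives

$$\|\hat c_t-c^\circ\|\le\frac\alpha{8\lambda}=\frac{r^2}8\le\frac r8. \tag{9}$$

**IV. THE NOISE IS SMALL.** By Gaussian concentration, except with probability $e^{-2L}$,

$$\|c_t-\hat c_t\|\le\sigma(\sqrt d+2\sqrt L)=\frac{2s\rho r^2}\alpha .$$

The definitions of $s$ and $\eta$ give

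$$sr=\max\big\{4\sqrt{32}\,A,\ 4\sqrt{20L/N}\big\}\le\max\big\{227L\alpha,\ 18\sqrt{L/N}\big\}.$$

Since $\rho\le1/(4000L)$ and $\alpha\ge300\rho\sqrt{L/N}$, we obtain $sr\rho\le\alpha/16$. Hence $\|c_t-\hat c_t\|\le r/8$. Together with (8) and (9), this gives $\|u'-c_t\|\le r/2=2^{-t}$. ∎

## C Lower Bound on the Number of Users

*Proof of Theorem 4.* We draw an instance at random and bound the average error from below.

**I. THE INSTANCE.** Let $n'=\lceil2n/\kappa\rceil$, so that $n'\le\min\{n,3n/\kappa\}$. Let $D=\lceil(101\varepsilon Ln')^2\rceil$. The assumption on $n$ gives $D\le d$.

Take $\Theta$ to be the ball of radius $1/2$ about the origin, and let $f(\theta;x,y)=|\langle\theta,x\rangle-y|$. Features lie in $\{0,\mathbf e_1,\dots,\mathbf e_D\}$. Labels are $y=\langle\theta^*,x\rangle$, where

$$\theta^*=\frac1{2\sqrt D}\sum_{j\le D}\xi_j\mathbf e_j$$

and the $\xi_j$ are independent uniform signs. Since $\theta^*$ has zero loss, the model is causal.

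Independently for each $j\le D$, and independently of the signs, draw weights $(w_{ij})_{i\le n'}$ as follows.

- With probability $1/2$, call $j$ *heavy* and set every $w_{ij}=1$.
- Otherwise, draw a level $l_j$ uniformly from $[L]$ and an angle $\omega_j$ uniformly from $(0,\pi/2)$. Put $\beta_j=\sin^2\omega_j$. Draw independent bits $b_{ij}\sim\mathrm{Bernoulli}(\beta_j)$ and set $w_{ij}=2^{b_{ij}-l_j}$.

For $i\le n'$, let $P_i(\mathbf e_j)=w_{ij}/(2D)$, with the remaining mass at 0. For $i>n'$, let $P_i(0)=1$.

Weights with the same $j$ differ by a factor of at most 2. Thus $P_i(\mathbf e_j)\le(2n/n')\bar P(\mathbf e_j)\le\kappa\bar P(\mathbf e_j)$. Also $\bar P(0)\ge1/2$. Every instance therefore has $(\kappa,0)$-overlap.

**II. ACCURACY FORCES CORRELATION.** Let $h_j=\xi_j\,\mathrm{sign}(\hat\theta_j)$, with $\mathrm{sign}(0)=1$. Let $\psi_j(a)$ be the expectation of $h_j$ when $w_{ij}$ is set to $a$ for all $i\le n'$ and everything else is drawn as above.

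Conditionally on $\mathbf e_j$ being absent from the data, the output is independent of the uniform sign $\xi_j$. Hence

$$\psi_j(2^{-L})\le\frac{nm\,2^{-L}}{2D}\le\frac14 .$$

Define $U_{ij}=(b_{ij}-\beta_j)/\sqrt{\beta_j(1-\beta_j)}$ when $j$ is not heavy, and $U_{ij}=0$ otherwise. Let $\phi_{j,l}(\omega)$ be the expectation of $h_j$ given that $j$ is not heavy, $l_j=l$ and $\omega_j=\omega$. It is a polynomial in $\sin^2\omega$, with

$$\phi_{j,l}(0)=\psi_j(2^{-l}),\qquad\phi_{j,l}(\pi/2)=\psi_j(2^{1-l}).$$

Differentiating the law of the bits gives

$$\phi_{j,l}'(\omega)=2\,\mathbb E\Big[h_j\sum_{i\le n'}U_{ij}\ \Big|\ j\text{ not heavy},\ l_j=l,\ \omega_j=\omega\Big].$$

Integrate over $\omega$ and sum over $l$. The left side telescopes, so

$$\psi_j(1)-\psi_j(2^{-L})=2\pi L\ \mathbb E\Big[h_j\sum_{i\le n'}U_{ij}\Big].$$

With $X_i=\sum_jh_jU_{ij}$ and $\bar\psi=\frac1D\sum_j\psi_j(1)$, we conclude that

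$$\bar\psi\le\frac14+\frac{2\pi L}D\sum_{i\le n'}\mathbb EX_i. \tag{10}$$

**III. PRIVACY LIMITS CORRELATION.** Fix $i\le n'$. Condition on the signs, the heavy set, the levels and the angles. Replace user $i$'s records by fresh records generated from fresh bits. Let $h'$ be the resulting vector, and let $X_i'=\sum_jh_j'U_{ij}$, using the original $U_{ij}$.

Under this conditioning, the variables $(U_{ij})_j$ are independent of each other and of $h'$. They have mean zero and variance at most 1. Thus $\mathbb EX_i'=0$ and $\mathbb E|X_i'|\le\sqrt D$.

Now condition also on the bits and on both datasets. Then $X_i$ and $X_i'$ are the same function of the algorithm's output on two neighboring inputs. This function is bounded in absolute value by $W_i=\sum_j|U_{ij}|$. Integrating Definition 3 over the level sets of its positive and negative parts gives, conditionally,

$$\mathbb E(X_i)_+\le e^\varepsilon\,\mathbb E(X_i')_++\delta W_i,\qquad\mathbb E(X_i)_-\ge e^{-\varepsilon}\,\mathbb E(X_i')_--\delta W_i .$$

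Subtract, remove the conditioning, and use $\mathbb EW_i\le D$:

$$\mathbb EX_i\le\mathbb EX_i'+(e^\varepsilon-1)\,\mathbb E|X_i'|+2\delta D\le2\varepsilon\sqrt D+2\delta D .$$

Substituting into (10),

$$\bar\psi\le\frac14+4\pi Ln'\Big(\frac\varepsilon{\sqrt D}+\delta\Big)\le\frac14+\frac{8\pi}{101}<\frac12 .$$

**IV. THE ERROR.** We have $R(\hat\theta)=\sum_j\bar P(\mathbf e_j)\,|\hat\theta_j-\theta_j^*|$. Coordinate $j$ is heavy and has $h_j=-1$ with probability $(1-\psi_j(1))/4$. In that case $\bar P(\mathbf e_j)=n'/(2nD)$ and $|\hat\theta_j-\theta^*_j|\ge1/(2\sqrt D)$. Therefore

$$\mathbb E\,R(\hat\theta)\ge\frac{n'}{4n\sqrt D}\cdot\frac{1-\bar\psi}4\ge\frac{n'}{32\,n\sqrt D}\ge\frac1{32\,(101\,\varepsilon nL+\kappa)},$$

where the last step uses $\sqrt D\le101\varepsilon Ln'+1$ and $n/n'\le\kappa$. Some instance has error at least this average. ∎
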